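# A short proof of the global linear convergence of an augmented Lagrangian algorithm for convex quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Delbos and Gilbert studied the augmented Lagrangian algorithm, with exactly solved subproblems, on a convex quadratic problem that has a solution. They proved that every iteration after the first multiplies the constraint norm by at most $\min(L/r_k,1)$. Here $r_k$ is the augmentation parameter, and $L$ depends only on the data and on a bound for the distance from the initial multiplier to the dual solution set. We give a short and self-contained proof of this theorem under the same assumptions. The dual error bound behind it is obtained from linear algebra, by an induction on the number of nonzero slacks and multipliers. Neither Hoffman's lemma nor Robinson's theorem on polyhedral multifunctions is used.

**Key-words:** Active set – augmented Lagrangian – convex quadratic optimization – error bound – global linear convergence.

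## 1 Introduction

The augmented Lagrangian (AL) method of Hestenes [8] and Powell [14] reduces a convex quadratic program (QP) to a sequence of problems with bound constraints only. How many of these must be solved depends on the augmentation parameter. To choose that parameter, one wants a rate of convergence that is valid from the start of the run, and not only asymptotically.

We consider the problem

$$
\min_x\ f(x):=\tfrac12x^\top Qx+q^\top x\quad\text{subject to}\quad l\le Cx\le u. \tag{1.1}
$$

The matrix $Q\in\mathbb R^{n\times n}$ is symmetric positive semi-definite (possibly zero), $q\in\mathbb R^n$, and $C\in\mathbb R^{m\times n}$ is arbitrary. The bounds satisfy $-\infty\le l_i<u_i\le+\infty$. The algorithm works on the equivalent problem

$$
\min_{x,y}\ f(x)\quad\text{subject to}\quad y=Cx,\quad l\le y\le u. \tag{1.2}
$$

Assuming that (1.1) has a solution, Delbos and Gilbert [4, theorem 4.4] showed that the constraint norm $\|y_k-Cx_k\|$ tends to zero globally linearly when the augmentation parameters are large enough. Their theorem needs no rank condition, no strict complementarity, and no boundedness of the solution sets. Chiche and Gilbert [3] later extended it to infeasible problems. Our purpose is to give a simpler proof of the theorem of [4], which is theorem 4.2 below.

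The difficulty lies in bounding the distance from a multiplier to the dual solution set by a multiple of the constraint norm. From such an error bound, the rate follows by arguments of Rockafellar [16, 17] and Luque [11]. In [4], the bound comes from a computation of the dual subdifferential, a description of the dual solution set, and several lemmas on projections onto polyhedra.

The shortest earlier route known to us quotes Robinson's theorem that polyhedral multifunctions are locally upper Lipschitz [15]. It then extends the local bound to any bounded distance from the solution set, as Li, Sun, and Toh do [10, lemma 2]. This leaves the work to Robinson's theorem, which rests in turn on Hoffman's lemma [9]. The related bounds of Peña, Vera, and Zuluaga [12, lemma 3] and of Dolgopolik [5, theorem 4] also rely on Hoffman's lemma.

We use only linear *equations*. Given a primal-dual point with a small constraint value, keep its zero slacks and multipliers at zero and ignore the remaining inequalities. The optimality conditions become a linear system. Move toward a solution of this system, and stop if another slack or multiplier vanishes. The distance covered is at most a fixed multiple of the decrease of the constraint norm. Since each stop creates a new zero, a solution of the QP is reached after finitely many moves, and the error bound follows.

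Section 2 states the algorithm. Section 3 proves three elementary lemmas, all of them standard. Section 4 contains the argument just outlined and the convergence theorem. Section 5, which the proof does not need, estimates the constant $L$ and compares the proof with earlier ones.

### Notation

Vector norms and distances are Euclidean, and matrix norms are the induced ones. We write $[l,u]:=\{y\in\mathbb R^m:l\le y\le u\}$. The null space of a matrix $M$ is $N(M)$, and $M_J$ consists of the rows of $M$ with indices in $J$. The components of $z\in\mathbb R^n\times\mathbb R^m\times\mathbb R^m$ are always named $(x,y,\lambda)$, and similarly for $z'$, $z^t$, and $z_k$. The constraint value is the linear map

$$
g(z):=Cx-y.
$$

## 2 The AL algorithm

Problem (1.1) is assumed to have a solution. For $r\ge0$, the augmented Lagrangian of (1.2) is

$$
\ell_r(x,y,\lambda):=f(x)+\lambda^\top(y-Cx)+\frac r2\|y-Cx\|^2,
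$$

and the dual function is

$$
\delta(\lambda):=-\inf\{\ell_0(x,y,\lambda):x\in\mathbb R^n,\ y\in[l,u]\}. \tag{2.1}
$$

The dual solution set $\mathcal S_D$ is the set of minimizers of $\delta$. We abbreviate $d(\lambda):=\operatorname{dist}(\lambda,\mathcal S_D)$.

> **AL algorithm.** Given $\lambda_0\in\mathbb R^m$, do the following for $k=0,1,2,\dots$
>
> 1. Pick $r_k>0$ and a minimizer $(x_{k+1},y_{k+1})$ of $\ell_{r_k}(\cdot,\cdot,\lambda_k)$ on $\mathbb R^n\times[l,u]$.
> 2. Set $\lambda_{k+1}:=\lambda_k+r_k(y_{k+1}-Cx_{k+1})$.

With $z_k:=(x_k,y_k,\lambda_k)$ and $g_k:=g(z_k)$ for $k\ge1$, step 2 reads

$$
\lambda_k-\lambda_{k+1}=r_kg_{k+1}. \tag{2.2}
$$

We make two comments.

1. Any minimizer may be taken in step 1. If a stopping test is added, the estimates below apply to the iterations that are performed.

2. Two classical facts ensure that the objects above exist, and they have no other role here. First, a solvable convex QP has an optimal multiplier $\bar\lambda$; thus $\bar\lambda\in\mathcal S_D$ and $\delta(\bar\lambda)$ is finite. Second, a quadratic function that is bounded below on a nonempty polyhedron attains its infimum there [7]. This applies to step 1, since completing the square gives $\ell_r(x,y,\lambda)\ge-\delta(\bar\lambda)-\|\lambda-\bar\lambda\|^2/(2r)$ on $\mathbb R^n\times[l,u]$.

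## 3 Elementary tools

### 3.1 Duality

Let $\mathcal Z$ be the set of triples $z=(x,y,\lambda)$ such that $(x,y)$ attains the infimum in (2.1). The function minimized there is the sum of the convex function $f(x)-\lambda^\top Cx$ and the terms $\lambda_iy_i$. Hence $z\in\mathcal Z$ if and only if

$$
Qx+q=C^\top\lambda \tag{3.1}
$$

and, for every $i$,

$$
l_i\le y_i\le u_i,\qquad \lambda_i>0\Rightarrow y_i=l_i,\qquad \lambda_i<0\Rightarrow y_i=u_i. \tag{3.2}
$$

**Lemma 3.1** *Let $z,z'\in\mathcal Z$ and $\bar\lambda\in\mathcal S_D$. Then*

*(i) $g(z)=0$ implies $\lambda\in\mathcal S_D$;*

*(ii) $g(z)^\top(\lambda-\bar\lambda)\ge0$;*

*(iii) $(g(z)-g(z'))^\top(\lambda-\lambda')\ge0$.*

PROOF. Since $\delta(\lambda)=-\ell_0(x,y,\lambda)$, every $\mu\in\mathbb R^m$ satisfies

$$
\delta(\mu)\ge-\ell_0(x,y,\mu)=\delta(\lambda)+g(z)^\top(\mu-\lambda).
$$

This gives (i), and $\mu=\bar\lambda$ gives (ii). For (iii), take $\mu=\lambda'$ and add the same inequality with $z$ and $z'$ exchanged. □

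### 3.2 Two proximal inequalities

The next estimates come from the theory of the proximal algorithm [16, 17], and they also appear in the proof of [4, theorem 4.4]. They can be checked directly.

**Lemma 3.2** *The iterates satisfy $z_k\in\mathcal Z$ for all $k\ge1$. Moreover,*

$$
\|g_{k+1}\|\le\|g_k\|\qquad\text{for }k\ge1, \tag{3.3}
$$

$$
d(\lambda_{k+1})^2+r_k^2\|g_{k+1}\|^2\le d(\lambda_k)^2\qquad\text{for }k\ge0. \tag{3.4}
$$

PROOF. By step 2, the convex functions $\ell_{r_k}(\cdot,\cdot,\lambda_k)$ and $\ell_0(\cdot,\cdot,\lambda_{k+1})$ have the same gradient at $(x_{k+1},y_{k+1})$. This point minimizes the first one on the convex set $\mathbb R^n\times[l,u]$, so it also minimizes the second. Thus $z_{k+1}\in\mathcal Z$.

Lemma 3.1(iii) and (2.2) give $(g_k-g_{k+1})^\top g_{k+1}\ge0$, and (3.3) follows from the Cauchy–Schwarz inequality.

For $\bar\lambda\in\mathcal S_D$, (2.2) and lemma 3.1(ii) give

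$$
\|\lambda_k-\bar\lambda\|^2=\|\lambda_{k+1}-\bar\lambda+r_kg_{k+1}\|^2\ge\|\lambda_{k+1}-\bar\lambda\|^2+r_k^2\|g_{k+1}\|^2.
$$

Taking the infimum over $\bar\lambda$ yields (3.4). □

### 3.3 Linear equations

A linear system that is satisfied accurately enough at some point has an exact solution near that point.

**Lemma 3.3** *Let $\mathcal A$ be a nonempty affine subspace of $\mathbb R^n\times\mathbb R^m\times\mathbb R^m$. There are constants $\varepsilon>0$ and $\kappa\ge0$ with the following property: for each $z\in\mathcal A$ with $\|g(z)\|<\varepsilon$, there is a $z'\in\mathcal A$ such that*

$$
g(z')=0\qquad\text{and}\qquad\|z-z'\|\le\kappa\|g(z)\|.
$$

PROOF. The image $g(\mathcal A)$ is an affine subspace of $\mathbb R^m$. If it does not contain $0$, take $\varepsilon:=\operatorname{dist}(0,g(\mathcal A))>0$ and $\kappa:=0$; then no $z$ meets the hypothesis.

Otherwise $g(\mathcal A)=g(V)$, where $V$ is the linear subspace parallel to $\mathcal A$. Let $R:g(V)\to V$ be a linear right inverse of $g$. Then $z':=z-Rg(z)$ works, with $\kappa:=\|R\|$ and any $\varepsilon>0$. □

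## 4 Convergence of the algorithm

### 4.1 An error bound for the dual solution set

Let $s_1,\dots,s_p$ be the list of the following affine functions of $z$:

$$
y_i-l_i\ \ (\text{for finite }l_i),\qquad u_i-y_i\ \ (\text{for finite }u_i),\qquad\lambda_i\ \ (\text{for all }i).
$$

Conditions (3.2) involve only the signs of these functions. They remain true if some nonzero signs are replaced by zero: no bound becomes violated, no premise of an implication becomes true, and no conclusion becomes false.

**Proposition 4.1** *There are constants $\varepsilon>0$ and $\kappa\ge0$, depending only on the data of (1.1), such that*

$$
z\in\mathcal Z\ \text{ and }\ \|g(z)\|<\varepsilon\qquad\Longrightarrow\qquad d(\lambda)\le\kappa\|g(z)\|. \tag{4.1}
$$

PROOF. For $I\subset\{1,\dots,p\}$, consider the affine subspace

$$
\mathcal A_I:=\{z:\ Qx+q=C^\top\lambda,\ \ s_j(z)=0\text{ for all }j\in I\}.
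$$

Apply lemma 3.3 to each nonempty $\mathcal A_I$. Among the finitely many constants obtained, keep the smallest $\varepsilon$ and the largest $\kappa$.

We prove (4.1) by strong induction on the number of indices $j$ with $s_j(z)\ne0$. Let $z\in\mathcal Z$ satisfy $\|g(z)\|<\varepsilon$, and put $I:=\{j:s_j(z)=0\}$. Since $z\in\mathcal A_I$, there is a $z'\in\mathcal A_I$ with

$$
g(z')=0\qquad\text{and}\qquad\|\lambda-\lambda'\|\le\kappa\|g(z)\|. \tag{4.2}
$$

Let $t$ be the smallest number in $(0,1]$ for which some $s_j$ with $j\notin I$ vanishes at

$$
z^t:=(1-t)z+tz',
$$

and let $t:=1$ if there is no such number.

The point $z^t$ lies in $\mathcal A_I$, so it satisfies (3.1). Each $s_j(z^t)$ is zero or has the sign of $s_j(z)$, so $z^t$ also satisfies (3.2). Therefore

$$
z^t\in\mathcal Z\qquad\text{and}\qquad g(z^t)=(1-t)\,g(z).
$$

It follows that

$$
d(\lambda^t)\le(1-t)\,\kappa\|g(z)\|. \tag{4.3}
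$$

Indeed, if $t=1$, this is lemma 3.1(i); this case includes the base of the induction. If $t<1$, fewer of the $s_j$ are nonzero at $z^t$ than at $z$, and $\|g(z^t)\|<\varepsilon$, so the induction hypothesis applies to $z^t$.

By (4.2) and (4.3),

$$
d(\lambda)\le t\|\lambda-\lambda'\|+d(\lambda^t)\le t\kappa\|g(z)\|+(1-t)\kappa\|g(z)\|=\kappa\|g(z)\|.\qquad\square
$$

### 4.2 Global linear convergence

**Theorem 4.2** (Delbos and Gilbert [4, theorem 4.4]) *Suppose that problem (1.1) has a solution, and let $\beta>0$. There is an $L>0$, depending only on $\beta$ and the data of (1.1), such that every run of the AL algorithm with $\operatorname{dist}(\lambda_0,\mathcal S_D)\le\beta$ satisfies*

$$
\|y_{k+1}-Cx_{k+1}\|\le\min\Big(\frac L{r_k},1\Big)\,\|y_k-Cx_k\|\qquad\text{for all }k\ge1. \tag{4.4}
$$

*Hence, when $r_k\ge\bar r>L$ for all $k\ge1$, the constraint norm converges to zero globally linearly, with ratio at most $L/\bar r$.*

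PROOF. Take $\varepsilon$ and $\kappa$ from proposition 4.1 and set

$$
L:=\max(\kappa,\ \beta/\varepsilon).
$$

Let $k\ge1$. By lemma 3.2, $z_k\in\mathcal Z$ and $d(\lambda_k)\le d(\lambda_0)\le\beta$. If $\|g_k\|<\varepsilon$, then $d(\lambda_k)\le\kappa\|g_k\|$ by (4.1). If $\|g_k\|\ge\varepsilon$, then $d(\lambda_k)\le\beta\le(\beta/\varepsilon)\|g_k\|$. In both cases, (3.4) gives

$$
r_k\|g_{k+1}\|\le d(\lambda_k)\le L\|g_k\|.
$$

Together with (3.3), this is (4.4). □

## 5 The constant and discussion

### 5.1 Assessing the constant $L$

The constant $\kappa$ comes from linear systems, so it is easy to estimate.

**Proposition 5.1** *Suppose that (1.1) has a solution and that $C\ne0$. Let $\sigma$ be the smallest of the nonzero singular values of the matrices $C_J$, $J\subset\{1,\dots,m\}$. Then (4.1) holds with the same $\varepsilon$ and with $\kappa=\|Q\|/\sigma^2$. Consequently, (4.4) holds with*

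$$
L=\max\big(\|Q\|/\sigma^2,\ \beta/\varepsilon\big).
$$

PROOF. The induction uses $\kappa$ only through (4.2), so it suffices to obtain (4.2) with the stated value. Take $z$, $I$, and $z'$ as in that proof, and let $J:=\{i:\lambda_i\ne0\}$. Since $z'\in\mathcal A_I$, the vector $\mu:=\lambda-\lambda'$ vanishes outside $J$. By (3.2), we also have $y_J=y'_J$.

Adding an element of $N(C_J^\top)$ to $\lambda'_J$ preserves both $z'\in\mathcal A_I$ and $g(z')=0$. We may therefore assume that $\mu_J\perp N(C_J^\top)$, so that $\sigma\|\mu\|\le\|C^\top\mu\|$.

With $\xi:=x-x'$, we have $Q\xi=C^\top\mu$ and

$$
\mu^\top g(z)=\mu^\top\big(C\xi-(y-y')\big)=\xi^\top Q\xi.
$$

Hence

$$
\sigma^2\|\mu\|^2\le\|Q\xi\|^2\le\|Q\|\,\xi^\top Q\xi\le\|Q\|\,\|\mu\|\,\|g(z)\|,
$$

which gives (4.2). □

In linear optimization, this proposition gives $\kappa=0$. By (4.1) and (3.4), $g_{k+1}=0$ as soon as $\|g_k\|<\varepsilon$. This eventually happens if the $r_k$ are bounded away from zero, because (3.4) implies $\sum_kr_k^2\|g_{k+1}\|^2\le d(\lambda_0)^2$. We thus recover, for the present algorithm, the finite termination property due to Polyak and Tret'yakov [13] and Bertsekas [1].

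The threshold $\varepsilon$ cannot in general be removed from (4.1), as [4, example 4.2] shows.

### 5.2 Discussion

The statement of proposition 4.1 is a special case of Robinson's theorem [15]. What we propose is its proof. The other steps are known: lemma 3.2 and its combination with an error bound go back to [16, 17, 11], and the two cases in the proof of theorem 4.2 are those of [10, lemma 2].

Compared with [4], lemma 3.3 and proposition 4.1 replace lemmas 3.1, 3.2, 3.4 and 3.7, corollary 3.6, and proposition 4.3 of that paper. The only property of $\mathcal S_D$ used in the induction is lemma 3.1(i). In particular, we do not need to know that $\mathcal S_D$ is a polyhedron, or even that it is convex.

The route through Robinson's theorem, when written out, splits $\mathcal Z$ into convex polyhedra and needs two theorems on linear inequalities.

- On a polyhedron where $g$ has a zero, it needs Hoffman's lemma. This is usually derived from Farkas' lemma or duality, followed by a uniform bound on the multipliers of a projection problem.
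- On a polyhedron where $g$ has no zero, it needs $\|g\|$ to stay away from zero. This comes from the closedness of linear images of polyhedra.

Here the same alternative is applied to affine subspaces, for which both cases are immediate (lemma 3.3). The inequalities enter only through the choice of the step $t$. One induction thus does the work of both theorems.

That step is the familiar ratio test of simplex and active set methods. Forsgren and Wright [6], for example, use it to derive the optimality conditions of linear optimization without Farkas' lemma. Adding Lipschitz estimates along a subdivided segment is also a known device in parametric optimization; see [2, section 4.2]. The point of the present argument is that $g$ is merely rescaled at each move. The constraint norm therefore stays below $\varepsilon$, which keeps every later linear system consistent, and the bounds on the lengths of the moves add up to $\kappa\|g(z)\|$.
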